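# The Price of Anarchy of Voting Bandits with and without Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

In voting bandits, $N$ self-interested agents repeatedly vote on which of $K$ arms to pull, and an aggregator that never sees a reward makes the choice. We determine the best possible price of anarchy for Nash social welfare, assuming only that each agent's average regret is below a small constant independent of $K$. If one arm is known to give everyone zero reward, the price of anarchy is $1$. A simple aggregator with $O(NK)$ counters attains it and has vanishing Nash social welfare regret, with no payments or signals. Without such an arm, the optimal price of anarchy is exactly $\max_{k\in[N]}(N/k)^{k/N}$, which is at most $e^{1/e}\approx1.445$ and tends to it. Both guarantees need memory almost linear in $K$: every aggregator with $o(K/\log K)$ bits has price of anarchy at least $N$, so none improves on following one random vote.

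## 1 Introduction

A housing cooperative decides each week how to use its common room. A team picks the next project for a shared machine. In such groups, people learn what they like by living with the results, and the organizer hears only their votes. An option that is everyone's close second choice may never receive a vote. *Can the organizer still find it?*

[Kozik et al.] introduced *voting bandits* to study such decisions. They showed that following a random vote can lose a factor of order $N$ in welfare, even when no agent has regret. They attributed this to an informational bottleneck and asked whether a more complex aggregator could lower the price of anarchy, ideally to the point of zero welfare regret.

**This work.** We answer their question for Nash social welfare (NSW). Agents may use any learning rule whose regret stays below $\varepsilon T$, where $\varepsilon$ does not depend on the number of arms. The aggregator cannot learn the preferences of such agents (Example 2.3), so it must find a fair outcome without doing so. Let
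$$\Gamma_N=\max_{k\in[N]}(N/k)^{k/N}.$$
Then $\Gamma_2=\sqrt2$, $\Gamma_N\le e^{1/e}$ and $\Gamma_N\to e^{1/e}$. The exact prices of anarchy are as follows.

| Aggregator | Known zero-reward arm | General instances |
|---|---|---|
| Random sampler | $N$ | $N$ |
| Best with $o(K/\log K)$ bits of memory | $N$ | $N$ |
| Best overall | $1$ | $\Gamma_N$ |

Our positive results are these.

1. Given a known zero-reward arm, an efficient aggregator obtains a $1-\delta$ fraction of the optimal NSW, with $\varepsilon$ polynomial in $\delta/N$ (Theorem 4.3).
2. On general instances, an aggregator obtains a $(1-\delta)/\Gamma_N$ fraction, with $\varepsilon$ depending only on $N$ and $\delta$ (Theorem 5.3).

Our negative results match them.

1. No aggregator beats $\Gamma_N$ on general instances, even if agents have $\widetilde O(\sqrt{KT})$ regret (Theorem 6.1).
2. No aggregator with $o(K/\log K)$ bits beats $N$, for either NSW or total welfare (Theorem 7.2). This allows randomized, asymmetric and time-dependent rules.

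### 1.1 Related Literature

[Hossain et al., 2021] maximize NSW in multi-agent bandits, and [Caiata et al., 2026] study equal representation there. In both papers the learner observes all rewards. [Ebadian et al., 2024] show that sincere complete rankings give a $\Theta(\log K)$ approximation to NSW. Our agents name one arm per round and need not be sincere.

The closest positive results concern steering no-regret learners. [Zhang et al., 2024] steer a known game with payments. [Zhang et al., 2025] first learn an unknown game with payments and signals, and [Yorulmaz and Başar, 2026] do so from trajectory feedback. The learning error in [Zhang et al., 2025] is bounded by the average regret times a factor growing with the number of actions. We borrow their idea of updating incentives by online gradient steps. Our aggregators have neither payments nor signals, and their tolerance for regret does not shrink with the number of actions.

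Personalized prices for a shared decision come from Lindahl equilibrium, which maximizes NSW for linear utilities [Fain et al., 2016]. [Kroer and Peters, 2025] discuss price adjustment against agents who demand optimally. Our analysis also uses the tracking bound of [Zinkevich, 2003] and the usual convergence argument for the method of [Frank and Wolfe, 1956].

Measuring welfare under no-regret play follows [Blum et al., 2008]. Our memory bound uses the sampling idea of [Lipton et al., 2003], which [Roughgarden, 2014] applied to price-of-anarchy lower bounds for simple auctions. Here the mechanism may adapt over time, and the hard instance is played by independent bandit learners.

## 2 Preliminaries

### 2.1 Voting Bandits

There are $N\ge2$ agents, $K\ge2$ arms and $T$ rounds. Rewards lie in $[0,1]$, and arm $j$ has mean $\mu_{ij}$ for agent $i$. We assume $\mu_i^*:=\max_j\mu_{ij}>0$, since otherwise NSW is identically zero. We write $u(x)=\sum_ju_jx_j$ for $u,x\in\mathbb R^K$, and $e_j$ for the point mass on arm $j$. A *lottery* is an element of $\Delta([K])$.

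In round $t$, the aggregator fixes a rule $\mathcal A_t:[K]^N\to\Delta([K])$, and the agents simultaneously cast votes $a^t=(a_1^t,\dots,a_N^t)$. An arm is drawn from $p^t=\mathcal A_t(a^t)$, and each agent sees her own reward. The aggregator knows $N,K,T$ and may use past votes, past pulls and private coins. The *random sampler* always uses $\mathcal A_t(a)=\frac1N\sum_ie_{a_i}$.

#### 2.1.1 Memory and Idle Arms

An aggregator *has $S$ bits of memory* if $\mathcal A_t$ is a fixed function of $t$ and a state $s^t\in\{0,1\}^S$. The state may be updated in any randomized way from what the aggregator observes.

An *idle arm* is an arm that the aggregator knows to have reward zero for everyone. It models the option of doing nothing. When there is one, we call it arm $K$.

#### 2.1.2 Individual Regret

**Definition 2.1 (Rationality).** *The peak regret of agent $i$ w.r.t. the aggregator is*
$$R_i=\max_{0\le\tau\le T}\ \max_{j\in[K]}\ \sum_{t\le\tau}\mu_i\big(\mathcal A_t(j,a^t_{-i})-p^t\big).$$
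*She is $\varepsilon$-rational if $\mathbb E[R_i]\le\varepsilon T\mu_i^*$.*

As in [Kozik et al.], the rules and the other agents' votes are held fixed in this comparison. Their definition takes $\tau=T$. We ask for the bound at all times, as [Zhang et al., 2025] do. A standard bandit algorithm provides this.

**Lemma 2.2.** *An agent running EXP3.P has $\mathbb E[R_i]\le C_0\sqrt{KT\ln(KT)}$ for an absolute constant $C_0$, whatever the aggregator and the other agents do.*

The proof is in Appendix A.

**Example 2.3.** Suppose an agent receives $1$ from arm $1$, receives $0$ from a uniformly random other arm $j^*$, and receives $1/2$ from the rest. She runs EXP3.P but treats reward $0$ as $1/2$. The play is then independent of $j^*$, so no aggregator can locate that arm. Yet this adds to her regret at most $\frac12\sum_tp^t_{j^*}$, whose expectation is at most $T/K$.

#### 2.1.3 Nash Social Welfare

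**Definition 2.4 (NSW).** *With $P=\sum_tp^t$, let*
$$\mathrm{NSW}=\mathbb E\Big[\Big(\prod_i\mu_i(P)\Big)^{1/N}\Big],\qquad \mathrm{OPT}=T\max_{q\in\Delta([K])}\Big(\prod_i\mu_i(q)\Big)^{1/N}.$$

[Kozik et al.] omit the $N$th root. By Jensen's inequality their objective is at least $\mathrm{NSW}^N$, so our guarantees transfer to it.

Throughout, $q^*$ denotes a maximizing lottery. First-order optimality gives $\sum_i\mu_{ij}/\mu_i(q^*)\le N$ for every arm $j$, and hence
$$\mu_i(q^*)\ge\mu_i^*/N.\tag{1}$$

#### 2.1.4 Price of Anarchy

**Definition 2.5 (Price of Anarchy).** *Fix $N$. The price of anarchy of a class of aggregators is the infimum of the numbers $\alpha$ with the following property. There is an $\varepsilon>0$ such that, for every $K$ and all large $T$, some aggregator in the class has $\mathrm{NSW}\ge\mathrm{OPT}/\alpha$ on all instances and against all $\varepsilon$-rational agents.*

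We prove our guarantees on every play in which $R_i\le\varepsilon_0T\mu_i^*$ for all $i$, for a suitable $\varepsilon_0$. By Markov's inequality, $\varepsilon$-rational agents produce such a play with probability at least $1-N\varepsilon/\varepsilon_0$. For instance, the random sampler always gives $\mu_i(P)\ge T\mu_i^*/N-R_i$, so its price of anarchy is at most $N$.

These guarantees are unchanged when an agent's means are rescaled. In Sections 4 and 5 we therefore assume $\mu_i^*=1$.

## 3 Ledgers Turn Individual Regret into Social Regret

Both of our aggregators keep a personal price for every agent and arm. An agent's price for an arm rises when she votes for it, and falls when the arm has the largest total price.

**Strategy: Ledger.** Fix a set $I$ of agents, a cap $B>0$ and a length $n\ge K$. Let $\eta=B/\lceil\sqrt{n/K}\rceil$. All prices start at zero. In each of at most $n$ rounds:

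- The *leader* is an arm $\ell^t\in\arg\max_j\sum_{i\in I}b^t_{ij}$.
- After the vote, $b_i^{t+1}$ is $b_i^t+\eta(e_{a_i^t}-e_{\ell^t})$ with each coordinate clipped to $[0,B]$.

The prices and leader of round $t$ depend only on earlier votes. The next lemma says that the leaders nearly maximize total value if each agent has little regret for the payoff "value minus price."

**Lemma 3.1 (Ledger Inequality).** *For $i\in I$, let $u_i^t\in[0,B]^K$ satisfy $\sum_t\|u_i^{t+1}-u_i^t\|_\infty\le3B$. Then for every sequence of votes and every lottery $q$,*
$$\sum_{i\in I}\sum_tu_i^t(q-e_{\ell^t})\le\sum_{i\in I}\sum_t(u_i^t-b_i^t)(q-e_{a_i^t})+8|I|B\sqrt{Kn}.$$

*Proof.* Put $x_i^t=e_{a_i^t}-e_{\ell^t}$. Then
$$u_i^t(q-e_{\ell^t})=(u_i^t-b_i^t)(q-e_{a_i^t})+b_i^t(q-e_{\ell^t})+(u_i^t-b_i^t)(x_i^t).$$
By the choice of leader, the middle terms have a nonpositive sum over $i$.

Clipping is Euclidean projection onto $[0,B]^K$, and $\|x_i^t\|_2^2\le2$. Therefore
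$$(u_i^t-b_i^t)(x_i^t)\le\frac{\|b_i^t-u_i^t\|_2^2-\|b_i^{t+1}-u_i^t\|_2^2}{2\eta}+\eta.$$
Replacing $u_i^t$ by $u_i^{t+1}$ changes $\|b_i^{t+1}-u_i^t\|_2^2$ by at most $2KB\|u_i^{t+1}-u_i^t\|_\infty$. So the sum over $t$ telescopes to at most
$$\frac{KB^2+6KB^2}{2\eta}+\eta n\le8B\sqrt{Kn}.\qquad\square$$

## 4 Priced Voting: A Strategy with Vanishing NSW Regret

Assume arm $K$ is idle. The aggregator cannot collect money, so it charges a price by moving probability to the idle arm. It takes this probability from the *cumulative* outcome so far. An agent who has been served badly loses little from such a charge, which gives her the larger weight that NSW requires.

**Notation.** Fix $\gamma\in(0,1/4]$ and suppose $T\ge KN^2/\gamma^4$. Let
$$\varepsilon_0=\gamma^4/N^3,\qquad B=2N/\gamma,\qquad m_0=\lceil2N\varepsilon_0T\rceil,\qquad m=\lceil\gamma T\rceil.$$
Then $m_0\le3N\varepsilon_0T$ and $m_0\le m\le2\gamma T$.

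**Strategy: Priced Voting.**

*Poll phase.*

- In rounds $1,\dots,m_0$, use the random sampler. Let $\beta$ be the empirical distribution of the $Nm_0$ votes.
- In rounds $m_0+1,\dots,m$, ignore the votes and pull from $\beta$.

*Market phase.* In rounds $t>m$, run a ledger for all agents with cap $B$ and length $T$.

- Let $X^t=m\beta+\sum_{m<s<t}e_{\ell^s}$, a vector of total mass $t-1$.
- Let $y_i^t(j)$ be the lottery obtained from
$$\frac{(t-1)e_j+(B-b^t_{ij})X^t}{2BT}$$
by putting the missing mass on the idle arm. The displayed vector is nonnegative and has mass at most $1$.
- Use the rule $\mathcal A_t(a)=(1-\gamma)e_{\ell^t}+\frac\gamma N\sum_iy_i^t(a_i)$.

Prices are multiples of $\eta$, so this aggregator stores $O(NK)$ integer counters, or $O(NK\log T)$ bits.

**Goal.** Fix a play with $R_i\le\varepsilon_0T$ for all $i$. We apply Lemma 3.1 to
$$u_i^t=\frac{t-1}{\mu_i(X^t)}\,\mu_i,$$
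the gradient of $\ln\mu_i(\cdot)$ at the lottery $X^t/(t-1)$. This reweights the rounds, which in general destroys a regret bound. Here the bound survives because $\mu_i(X^t)$ never decreases.

**Lemma 4.1 (Slowly Moving Gradients).** *For $t>m$ we have $\mu_i(X^t)\ge m/(2N)\ge T/B$. Moreover, $u_i^t\in[0,B]^K$ and $\sum_{m<t<T}\|u_i^{t+1}-u_i^t\|_\infty\le3B$.*

*Proof.* The regret bound at time $m_0$ gives
$$\frac1N\sum_{t\le m_0}(1-\mu_{i,a_i^t})\le\varepsilon_0T\le\frac{m_0}{2N}.$$
So agent $i$'s own poll votes have average value at least $1/2$ to her, and $\mu_i(\beta)\ge1/(2N)$. This proves the first claim. It also shows that $f_t=(t-1)/\mu_i(X^t)$ lies in $[0,B]$.

Since $\mu_i(X^t)$ is nondecreasing, $f_{t+1}-f_t\le1/\mu_i(X^t)\le B/T$. The increases of $f_t$ therefore total at most $B$, and its decreases at most $2B$. $\square$

**Lemma 4.2 (Reweighted Regret).** *For every $i$, $\sum_{t>m}(u_i^t-b_i^t)(q^*-e_{a_i^t})\le32\gamma T$.*

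*Proof.* Let $r_t=\sum_jq_j^*\,\mu_i(\mathcal A_t(j,a^t_{-i})-p^t)$. Every prefix sum of the $r_t$ is at most $\varepsilon_0T$. Also $\sum_{t\le m}r_t\ge-m_0/N\ge-3\varepsilon_0T$. Hence $\sum_{m<t\le\tau}r_t\le4\varepsilon_0T$ for every $\tau$.

The idle arm has mean zero, so
$$\mu_i(y_i^t(j))=\frac{\mu_i(X^t)}{2BT}\,(u_{ij}^t-b_{ij}^t+B).$$
For $t>m$ this gives
$$(u_i^t-b_i^t)(q^*-e_{a_i^t})=\frac{2BNT}{\gamma}\cdot\frac{r_t}{\mu_i(X^t)}.$$
The weights $1/\mu_i(X^t)$ are positive, nonincreasing and at most $B/T$. By summation by parts, the sum over $t>m$ is at most
$$\frac{2BNT}\gamma\cdot\frac BT\cdot4\varepsilon_0T=32\gamma T.\qquad\square$$

**Theorem 4.3.** *Suppose there is an idle arm, $\gamma\in(0,1/4]$ and $T\ge KN^2/\gamma^4$. On every play of Priced Voting in which $R_i\le\gamma^4N^{-3}T\mu_i^*$ for all $i$,*
$$\Big(\prod_i\mu_i(P)\Big)^{1/N}\ge e^{-\gamma(56+2\ln N)}\,\mathrm{OPT}.$$

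*Proof.* Define
$$G_t=\frac1N\sum_i\ln\frac{(t-1)\mu_i(q^*)}{\mu_i(X^t)},\qquad E_t=\frac1N\sum_iu_i^t(q^*-e_{\ell^t}).$$
Lemmas 3.1, 4.1 and 4.2 give
$$\sum_{t>m}E_t\le32\gamma T+8B\sqrt{KT}\le48\gamma T.$$

From round $t$ to round $t+1$, the quantity $\mu_i(X^t)/(t-1)$ is multiplied by $1+(u_i^t(e_{\ell^t})-1)/t$. Use $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, and then $x-1\ge\ln x$:
$$t(G_t-G_{t+1})\ge\frac1N\sum_i\big(u_i^t(q^*)-1\big)-E_t-\frac{B^2}t\ge G_t-E_t-\frac{B^2}t.$$
Equivalently, $tG_{t+1}\le(t-1)G_t+E_t+B^2/t$. We have $G_{m+1}\le\ln(2N)$ by Lemma 4.1, and $\sum_{m<t\le T}B^2/t\le B^2/\gamma\le4\gamma T$. Summing gives
$$G_{T+1}\le2\gamma\ln(2N)+52\gamma.$$

The poll phase contributes exactly $m\beta$ to $P$, so $P\ge(1-\gamma)X^{T+1}$ in every coordinate. The theorem follows from $1-\gamma\ge e^{-2\gamma}$. $\square$

**Corollary 4.4.** *Against $(\gamma^5/N^4)$-rational agents, Priced Voting has $\mathrm{NSW}\ge(1-\gamma(57+2\ln N))\,\mathrm{OPT}$. Thus the price of anarchy with an idle arm is $1$.*

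*Proof.* By Markov's inequality, the regret hypothesis of Theorem 4.3 fails with probability at most $\gamma$. $\square$

Given any sublinear bound on $\mathbb E[R_i]$, we can let $\gamma$ tend to zero slowly with $T$. Then $\mathrm{OPT}-\mathrm{NSW}=o(T)$ on every fixed instance with an idle arm.

## 5 Price of Anarchy is at Most $e^{1/e}$ in General

Without an idle arm, the aggregator must discover what each agent dislikes before it can charge her. By Example 2.3, it cannot always find her worst arm. We avoid the need to do so by growing a list of lotteries. An agent who dislikes something on the list can be charged with it, and an agent who likes everything on it is already satisfied.

### 5.1 Notation and Definitions

Fix $\delta\in(0,1)$. Let
$$\sigma=\frac{\delta}{7N},\qquad h=\frac1{\lceil6N/\sigma^2\rceil},\qquad W=\{0,h,2h,\dots,1\}^N\setminus\{0\},$$
$$D=N+(N+1)|W|,\qquad\xi=\frac{\sigma^2}{12ND}.$$

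The strategy below uses at most $Q$ *blocks*, where $Q$ depends only on $N$ and $\delta$. Each block has $n=\lfloor\sigma T/Q\rfloor$ rounds, and we assume $n\ge576N^2K/\sigma^2$.

In each round of a block, agent $i$ has a *menu* of lotteries $y_i^t(1),\dots,y_i^t(K)$. Agents not involved in the block have constant menus. The rule in block $r$ is
$$\mathcal A_t(a)=(1-c_r)e_1+\frac{c_r}N\sum_iy_i^t(a_i),\qquad c_r=(\xi/4)^{Q-r}.$$
The rising stakes $c_r$ keep negative regret in earlier blocks from excusing bad votes in later ones.

There are three kinds of block.

- **Top.** The menus are $y_i^t(j)=e_j$. The block returns each agent's empirical vote distribution $g_i$.
- **Compare$(i,x,x')$.** Agent $i$'s vote $1$ selects $x$, and her other votes select $x'$. A lottery selected at least half the time is declared the winner.
- **Market$(w)$**, for $w\in W$ and given lotteries $g_i,z_i$. Run a fresh ledger with cap $1$ and length $n$ on $I=\{i:w_i>0\}$, using the menus
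$$y_i^t(j)=\tfrac12\big(w_ie_j+(1-w_i)z_i\big)+\tfrac12\big((1-b_{ij}^t)g_i+b_{ij}^tz_i\big).$$
The block returns the empirical distribution $x_w$ of the leaders.

**Strategy: Shortlist.**

1. Run Top, and start the list $\mathcal L=(g_1,\dots,g_N)$.
2. Repeat the following stage $N+1$ times. For each $i$, scan $\mathcal L$ with Compare blocks, always keeping the loser, and call the result $z_i$. Then run Market$(w)$ for every $w\in W$ and append every $x_w$ to $\mathcal L$.
3. Recompute each $z_i$ on the final list. For each $i$, each $x\in\mathcal L$ and each $\lambda\in\{0,h,\dots,1\}$, compare $x$ with $\lambda g_i+(1-\lambda)z_i$. Let $\theta_i(x)$ be the largest $\lambda$ at which $x$ wins, or $0$ if it never wins.
4. For $\pi\in\Delta(\mathcal L)$, put $\phi_i(\pi)=\sigma+\sum_x\pi_x\theta_i(x)$. Choose $\hat\pi$ to maximize $\prod_i\phi_i(\pi)$. In all remaining rounds, pull from
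$$(1-4N\sigma)\sum_x\hat\pi_xx+4\sigma\sum_ig_i.$$

The list never has more than $D$ entries. We write $\mu_i(\pi)=\sum_x\pi_x\mu_i(x)$.

### 5.2 Analysis

Let $\varepsilon_0=c_1\xi\sigma/(4NQ)$, and fix a play with $R_i\le\varepsilon_0T$ for all $i$.

**Lemma 5.1 (Regret within a Block).** *In every block, $\sum_t\mu_i\big(y_i^t(j)-y_i^t(a_i^t)\big)\le\xi n$ for all $i$ and $j$.*

*Proof.* Call this sum $Z_r$ in block $r$. Then $\sum_{r'\le r}c_{r'}Z_{r'}\le NR_i$, and each $Z_{r'}\ge-n$. Since $n\ge\sigma T/(2Q)$, we have $NR_i\le c_1\xi n/2$. Also $\sum_{r'<r}c_{r'}\le c_r\xi/2$. Together these give $c_rZ_r\le c_r\xi n$. $\square$

It follows that $\mu_i(g_i)\ge1-\xi$, and that the winner of a comparison is worse than the loser by at most $2\xi$. Consequently $\mu_i(z_i)$ is within $2\xi D$ of the minimum of $\mu_i$ on the list that was scanned.

**Lemma 5.2 (The List Suffices).** *Some distribution $\pi$ on the final list has $\mu_i(\pi)\ge\mu_i(q^*)-\sigma$ for all $i$.*

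*Proof.* Let $U$ be the set of agents $i$ for whom the current list contains a lottery of value below $1-\sigma$. This set only grows, so one of the $N+1$ stages leaves it unchanged. Consider that stage.

Agents outside $U$ value every $x_w$ from this stage at $1-\sigma$ or more. It therefore suffices to find a mixture of these $x_w$ that works for the agents in $U$, and we may assume $U\ne\emptyset$. For $i\in U$, let
$$d_i=\mu_i(g_i-z_i)\ge\sigma-\xi-2\xi D\ge\sigma/2.$$

Fix $\lambda\in\Delta(U)$. For $i\in U$, let $w_i$ be $\lambda_id_i$ rounded down to a multiple of $h$, and let $w_i=0$ otherwise. Some $\lambda_id_i$ is at least $\sigma/(2N)\ge h$, so $w\in W$. For $i\in U$, put $u_i=(w_i/d_i)\mu_i\in[0,1]^K$, and note that $0\le\lambda_i-w_i/d_i\le2h/\sigma$.

In Market$(w)$, each participating agent has
$$\mu_i\big(y_i^t(j)-y_i^t(a_i^t)\big)=\frac{d_i}2(u_i-b_i^t)(e_j-e_{a_i^t}).$$
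By Lemma 5.1, $\sum_t(u_i-b_i^t)(q^*-e_{a_i^t})\le4\xi n/\sigma$. Lemma 3.1 now gives
$$\sum_{i\in U}\lambda_i\,\mu_i(q^*-x_w)\le N\Big(\frac{2h}\sigma+\frac{4\xi}\sigma+8\sqrt{\frac Kn}\Big)\le\sigma.$$
Such a $w$ exists for every $\lambda\in\Delta(U)$. The minimax theorem supplies the required mixture. $\square$

**Theorem 5.3.** *For every $N$ and $\delta\in(0,1)$ there are $\varepsilon_0,C>0$, independent of $K$, such that the following holds whenever $T\ge CK$. On every instance, and on every play of Shortlist in which $R_i\le\varepsilon_0T\mu_i^*$ for all $i$,*
$$\Big(\prod_i\mu_i(P)\Big)^{1/N}\ge\frac{1-\delta}{\Gamma_N}\,\mathrm{OPT}.$$

*Proof.* Choose $C$ so that $n\ge576N^2K/\sigma^2$. Let $m_i$ be the minimum of $\mu_i$ on the final list.

The lottery $\lambda g_i+(1-\lambda)z_i$ has value within $2\xi D$ of $m_i+(1-m_i)\lambda$. A list entry $x$ wins at $\theta_i(x)$ unless $\theta_i(x)=0$, and loses at $\theta_i(x)+h$ unless $\theta_i(x)=1$. Since $m_i\le\mu_i(x)\le1$, in all cases
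$$\big|\mu_i(x)-m_i-(1-m_i)\theta_i(x)\big|\le h+2\xi D+2\xi\le\sigma.$$
So the function $\nu_i=m_i+(1-m_i)\phi_i$ satisfies $\mu_i-\sigma\le\nu_i\le\mu_i+2\sigma$ on $\Delta(\mathcal L)$.

Take $\pi$ from Lemma 5.2 and put $r_i=\phi_i(\pi)/\phi_i(\hat\pi)$. First-order optimality of $\hat\pi$ gives $\sum_ir_i\le N$. As $m_i\ge0$, we have $\nu_i(\pi)/\nu_i(\hat\pi)\le\max\{1,r_i\}$. If exactly $k\ge1$ of the $r_i$ exceed $1$, the AM–GM inequality gives
$$\prod_i\frac{\nu_i(\pi)}{\nu_i(\hat\pi)}\le\Big(\frac Nk\Big)^k\le\Gamma_N^N.$$
If none does, the product is at most $1$.

By (1), $\nu_i(\pi)\ge\mu_i(q^*)-2\sigma\ge(1-2N\sigma)\mu_i(q^*)$. The lottery of step 4 gives agent $i$ at least
$$(1-4N\sigma)(\nu_i(\hat\pi)-2\sigma)+4\sigma(1-\xi)\ge(1-4N\sigma)\nu_i(\hat\pi),$$
and it is used for at least $(1-\sigma)T$ rounds. Finally, $(1-\sigma)(1-2N\sigma)(1-4N\sigma)\ge1-\delta$. $\square$

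## 6 No Aggregator Beats $\Gamma_N$

Adding a constant to an agent's rewards changes NSW but leaves her regret alone. An aggregator therefore cannot tell an agent who needs her favorite arm from one who only slightly prefers it. This accounts for the entire loss in Theorem 5.3.

**Theorem 6.1.** *Let $K\ge N$ and $\zeta\in(0,1)$. For every aggregator there is an instance with all $\mu_i^*=1$, and agents with $\mathbb E[R_i]\le C_0\sqrt{KT\ln(KT)}$, such that*
$$\mathrm{NSW}\le\frac{\mathrm{OPT}}{(1-\zeta)\Gamma_N}.$$

*Proof.* Let $k$ attain the maximum defining $\Gamma_N$. For each $k$-element set $U\subseteq[N]$, define deterministic rewards as follows. Agent $i$ receives $1$ from arm $i$. From every other arm she receives $0$ if $i\in U$, and $1-\zeta$ otherwise. The uniform lottery on $U$ shows that $\mathrm{OPT}\ge(1-\zeta)k^{-k/N}T$.

Each agent runs EXP3.P on the indicator that her reward equals $1$. Her true regret is $1$ or $\zeta$ times her regret for this indicator, so Lemma 2.2 applies. The distribution of $P$ does not depend on $U$.

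In instance $U$, we have $\mathrm{NSW}\le T\,\mathbb E\big[\prod_{i\in U}(P_i/T)^{1/N}\big]$. Since $\sum_{i\le N}P_i/T\le1$, Maclaurin's inequality bounds the average of $\prod_{i\in U}(P_i/T)$ over all $U$ by $N^{-k}$. By concavity of the $N$th root, some $U$ has $\mathrm{NSW}\le N^{-k/N}T$. $\square$

## 7 Price of Anarchy is $N$ without Nearly Linear Memory

Priced Voting stores a price for every agent and arm. We now show that memory of about this size in $K$ is needed for any improvement on the random sampler.

**Goal.** We give each agent a large random set of private favorites, and hide one arm that everyone likes almost as much. The agents ignore the hidden arm. To make them regret this, a rule must treat most arms better than their private favorites. We show that a rule with a short description cannot do so.

**Notation.** For a lottery $y$ and a set $F$ of arms, write $y(F)=\sum_{k\in F}y_k$. For a menu $Y=(y_1,\dots,y_K)$ of lotteries, let
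$$V_Y(F)=\max_{v\in[K]}y_v(F),\qquad \operatorname{gain}(Y,F)=\frac1{K-1}\sum_{j=1}^{K-1}\big(V_Y(F\cup\{j\})-V_Y(F)\big).$$

**Lemma 7.1 (One More Favorite Rarely Helps).** *Let $\xi\in(0,1/4]$, $K\ge4/\xi$ and $\rho=\xi^3/4$. Let $F$ contain each arm of $[K-1]$ independently with probability $\rho$. For every fixed menu $Y$,*
$$\mathbb P\big(\operatorname{gain}(Y,F)>4\xi\big)\le2e^{-\xi^7K/16}.$$

*Proof.* Write $V=V_Y$. The *load* of arm $k$ is $\lambda_k=\sum_vy_v(\{k\})$, and the loads sum to $K$. Let $L=8/\xi^4$ and $H_0=\{k:\lambda_k>L\}$, so that $|H_0|\le K/L$. For $H\subseteq H_0$, let $J(H)$ consist of $\lceil\xi K\rceil$ arms $j\in[K-1]$ with the largest values of $V(H\cup\{j\})$, with ties broken by index.

Consider two events:

(a) $\sum_{k\in F\setminus H_0}\lambda_k\le\xi^3K$.

(b) $F$ meets $J(H)$ for every $H\subseteq H_0$.

The variable $Z=\sum_{k\in F\setminus H_0}\lambda_k/L$ is a sum of independent terms in $[0,1]$, with mean at most $\rho K/L$. Hence $\mathbb E[e^Z]\le e^{2\rho K/L}$. Event (a) fails only if $Z>4\rho K/L$, which has probability at most $e^{-2\rho K/L}=e^{-\xi^7K/16}$. By a union bound, (b) fails with probability at most $2^{K/L}e^{-\rho\xi K}\le e^{-\xi^4K/8}$.

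Suppose both events hold, and let $H=F\cap H_0$. Choose $f\in F\cap J(H)$. Every $j\in[K-1]\setminus J(H)$ satisfies
$$V(H\cup\{j\})\le V(H\cup\{f\})\le V(F).\tag{2}$$

Call a vote $v$ *exceptional* if $y_v(F\setminus H_0)>\xi$. By (a), there are at most $\xi^2K$ such votes. Call an arm exceptional if some exceptional vote gives it probability above $\xi$. There are at most $\xi K$ such arms.

Now let $j\in[K-1]$ be neither exceptional nor in $J(H)$. An exceptional vote $v$ has $y_v(F\cup\{j\})\le V(F)+\xi$. By (2), any other vote has
$$y_v(F\cup\{j\})\le y_v(H\cup\{j\})+\xi\le V(F)+\xi.$$
So all but $2\xi K+1$ terms in the definition of the gain are at most $\xi$. Thus $\operatorname{gain}(Y,F)\le\xi+\frac{2\xi K+1}{K-1}\le4\xi$. $\square$

**Theorem 7.2.** *Let $\varepsilon,\delta\in(0,1)$ and $\xi=\varepsilon\delta/(30N^2)$. There is a $K_0$, polynomial in $1/\xi$, such that the following holds for $K\ge K_0$ and $T\ge K^3$. For every aggregator with*
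$$S\le\frac{\xi^9K}{200\ln K}$$
*bits of memory, there are an instance with an idle arm and $\varepsilon$-rational agents for which*
$$\mathrm{NSW}\le\frac1N\,\mathbb E\Big[\sum_i\mu_i(P)\Big]\le\frac{1+\delta}N\,\mathrm{OPT}.$$
*Each agent uses only her own votes, rewards and coins.*

*Proof.* **Step 1. The instance.** Let $\rho=\xi^3/4$. Assign each arm of $[K-1]$ independently, giving it to each agent with probability $\rho$ and to nobody with probability $1-N\rho$. Let $F_i$ be the set assigned to agent $i$. These sets are disjoint, and each has the distribution in Lemma 7.1. Independently, draw $j^*$ uniformly from $[K-1]$.

Agent $i$ receives $1$ from arms in $F_i$. She receives $1-\xi$ from $j^*$ if $j^*\notin F_i$, and $0$ from all other arms. Arm $K$ is idle, and $\mathrm{OPT}\ge(1-\xi)T$.

Split time into windows of $K^2$ rounds. In each window, each agent runs a fresh copy of EXP3.P on the indicator that her reward equals $1$. This is the indicator that the pulled arm lies in $F_i$. Hence $j^*$ is independent of the sets, states, votes and pulls taken together.

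**Step 2. The menu in a window has a short sketch.** Fix an agent $i$ and a complete window. Let $Y$ be her average menu in that window:
$$y_v=K^{-2}\sum_t\mathcal A_t(v,a^t_{-i}).$$
This menu depends on $F_i$, so Lemma 7.1 does not apply to it directly.

Let $M=\lceil2\xi^{-2}\ln K\rceil$. A *sketch* is a sequence of $M$ triples, each consisting of a round of the window, a state and a vote profile. A triple determines a rule and the other agents' votes, and so determines a menu for agent $i$. Averaging over the $M$ triples gives the sketch's menu $\hat Y$. For large enough $K_0$, the number of sketches is at most
$$(K^2\,2^S\,K^N)^M\le e^{\xi^7K/32}.$$
Apply Lemma 7.1 to each of them. Except with probability $2e^{-\xi^7K/32}\le\xi$, every sketch has $\operatorname{gain}(\hat Y,F_i)\le4\xi$.

For any realized play, form a sketch from $M$ rounds of the window drawn independently and uniformly. Consider the at most $K^2$ quantities $y_v(F_i)$ and $y_v(F_i\cup\{j\})$. By Hoeffding's inequality, the probability that the sketch misses one of them by more than $\xi$ is at most $2K^2e^{-2M\xi^2}<1$. So some sketch approximates all of them, and for that sketch $\operatorname{gain}(Y,F_i)\le\operatorname{gain}(\hat Y,F_i)+2\xi$. Since gains are at most $1$,
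$$\mathbb E[\operatorname{gain}(Y,F_i)]\le7\xi.\tag{3}$$

**Step 3. Ignoring $j^*$ causes little regret.** Let $\bar p$ be the average of $p^t$ over the window. Agent $i$'s average regret in the window is at most
$$\big(V_Y(F_i)-\bar p(F_i)\big)^++\big(V_Y(F_i\cup\{j^*\})-V_Y(F_i)\big).$$
Both terms are nonnegative. By Lemma 2.2, the first has expectation at most $C_0\sqrt{3\ln K/K}\le\xi$. By (3) and the independence of $j^*$, the second has expectation at most $7\xi$.

Every prefix of the play consists of complete windows and at most $K^2$ further rounds. Hence $\mathbb E[R_i]\le8\xi T+K^2\le9\xi T$.

**Step 4. Fixing an instance.** Independence also gives $\mathbb E[P_{j^*}]\le T/(K-1)\le\xi T$. So some fixed choice of $F_1,\dots,F_N$ and $j^*$ satisfies
$$\mathbb E\Big[P_{j^*}+\sum_iR_i\Big]\le10N\xi T=\frac{\varepsilon\delta}{3N}\,T.$$
On this instance every agent is $\varepsilon$-rational, because $\mu_i^*\ge1-\xi$. The sets $F_i$ are disjoint, so
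$$\mathbb E\Big[\sum_i\mu_i(P)\Big]\le T+N\,\mathbb E[P_{j^*}]\le(1+\delta/3)T\le(1+\delta)\,\mathrm{OPT}.$$
The remaining inequality in the theorem is AM–GM. $\square$

The optimal total welfare is at least $N\cdot\mathrm{OPT}$, so total welfare also loses a factor of $N/(1+\delta)$.

## 8 Conclusion

### 8.1 Summary of Results

Corollary 4.4 and Theorems 5.3 and 6.1 give the last row of the table in Section 1. Theorem 7.2, together with the random sampler's guarantee from Section 2.1.4, gives the other rows. Vanishing NSW regret is attainable when the aggregator can choose to do nothing. On general instances the optimal loss is exactly $\Gamma_N$.

The results also locate the memory threshold up to logarithmic factors. Fix $N$, $\delta$ and a small enough $\varepsilon$, assume an idle arm, and take $T=K^3$ with $K$ large. Then $O(K\log K)$ bits achieve a $1-\delta$ fraction of the optimum, while $o(K/\log K)$ bits cannot guarantee more than $(1+\delta)/N$.

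### 8.2 Future Directions

The tolerance $\varepsilon_0$ is polynomial in Theorem 4.3, but our proof of Theorem 5.3 makes it doubly exponentially small in $N\log(N/\delta)$. Can $\Gamma_N$ be approached with a polynomial tolerance independent of $K$?

In Theorem 7.2, the number of arms grows with $1/\varepsilon$. The best price of anarchy of a memoryless rule for fixed $K$ and $\varepsilon\to0$ remains open.

Finally, regret w.r.t. the aggregator treats the sequence of rules as given. Our guarantees do not cover an agent who accepts large regret in order to influence future prices.

## A Missing Proofs

### A.1 Proof of Lemma 2.2

We use the following guarantee for EXP3.P [Auer et al., 2002], in the form given by [Bubeck and Cesa-Bianchi, 2012, Section 3.2]. Against any adaptive adversary with rewards in $[0,1]$, EXP3.P tuned for horizon $T$ and confidence $\kappa$ has realized regret $O(\sqrt{KT\ln(K/\kappa)})$ with probability at least $1-\kappa$.

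Given the history, $\mathcal A_t$ and $a^t_{-i}$, draw for each vote $j$ a reward $Z_t(j)$ with the distribution that agent $i$ would face by casting it. She receives $Z_t(a_i^t)$. This defines an adaptive adversary.

For each $\tau$, apply the guarantee with $\kappa=T^{-2}$ to the adversary that sets all rewards after round $\tau$ to zero. By a union bound, the realized regret on every prefix is $O(\sqrt{KT\ln(KT)})$, except with probability $1/T$.

The conditional mean of $Z_t(j)$ is $\mu_i(\mathcal A_t(j,a_{-i}^t))$. By the maximal Azuma–Hoeffding inequality and a union bound over votes, replacing rewards by their conditional means changes every prefix regret by $O(\sqrt{T\ln(KT)})$, except with probability $1/T$. Since $R_i\le T$ always, the lemma follows. $\square$
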